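# When Does Self-Exclusion Fail? Sharp Thresholds for Label Leakage on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic label trick feeds training labels to a graph model after deleting the diagonal of the propagation matrix, so that no node receives its own label. We show that node features, used in parallel, can restore this diagonal, and we determine when they do. For an arbitrary propagation matrix and unbounded weights, we prove that fitting random labels with a constant advantage requires the matrix, on a constant fraction of the nodes, to be close to a diagonal matrix plus one of low rank. Conversely, this structure produces leakage on those nodes. For one-hop propagation on the worst unweighted graph with $m$ training nodes, leakage requires $\Theta(\sqrt m)$ features if the label weight is homophilic, but only one if its sign is free. We also prove that the largest number of labelings of an $m$-node graph that are strictly stable under majority vote is $2^{m-\Theta(\sqrt m\log m)}$.

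## 1 Introduction

Node classifiers often improve when known labels are supplied as inputs alongside the node features. The danger is leakage: the model may learn to copy a label that will be missing at test time. The *label trick* prevents this by randomly dividing the training labels into inputs and targets (Shi et al., 2020; Wang et al., 2021a). Wang et al. (2021b) showed that, for linear models with squared loss, this stochastic objective is a regularized version of a deterministic one in which the diagonal of the propagation matrix is deleted. They proposed this *self-excluded* predictor as a method in its own right. Diagonal removal is also used in SeHGNN (Yang et al., 2023), and Hu et al. (2025) develop a partition-based alternative to reduce its memory cost.

Self-exclusion guarantees that, for fixed weights, the prediction at a node does not depend on its label. The weights, however, are fitted to all the labels. Prokhorenkova et al. (2018) observed that this defeats leave-one-out target encoding, which in graph terms is propagation on cliques with a negative label weight. Does the problem extend beyond cliques? Does it disappear if neighbors can only vote *for* their own class? And how many features does it take? We make two contributions.

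- We prove an inverse theorem: for every propagation matrix, leakage has a single cause, which we call an *implied diagonal*. No norm, degree or stability assumption is needed.
- We use it to find the number of features needed for leakage in several graph families, and the maximum number of labelings that majority vote reproduces exactly.

Two earlier lines of work are closest. The absolute bound of Delsarte et al. (1977), extended to all graphs by Bell & Rowlinson (2003), says that an eigenspace for an eigenvalue other than $0,-1$ has codimension $\Omega(\sqrt m)$. This covers exact linear reconstruction of every labeling. We reach the same order while assuming only that the *signs* of the scores are slightly better than chance, on an exponentially small fraction of labelings.

Majority-stable labelings, or friendly partitions, have been studied for their existence (Ban & Linial, 2016), their minimum number (Minařík et al., 2022), and their mean number on random graphs (Lefèvre & Dean, 2001). General monotone update rules without self-loops can have $2^{m-O(\log m)}$ fixed points (Gadouleau et al., 2015). We know of no earlier determination of the maximum for majority rule.

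## 2 Background

Consider a graph with $n$ nodes, of which the first $m$ are training nodes. Let $\mathbf X$ be the feature matrix, $\mathbf Y_{tr}$ the zero-padded one-hot training labels, and $\mathbf S$ the symmetric normalized adjacency matrix. Vector norms are Euclidean unless marked otherwise.

### 2.1 The Self-Excluded Predictor

For a propagation matrix $\mathbf P$ with diagonal part $\mathbf C$, the predictor of Wang et al. (2021b) is

$$\mathbf P\mathbf X\mathbf W_x+(\mathbf P-\mathbf C)\mathbf Y_{tr}\mathbf W_y. \tag{1}$$

We take two classes and write the training labels as $y\in\{\pm1\}^m$. On the training nodes, the difference of the two logits has the form

$$u=F\beta+wHy. \tag{2}$$

Here $H$ is the training block of $\mathbf P-\mathbf C$, and $F$ consists of the training rows of $\mathbf P\mathbf X$ together with the column $H\mathbf 1$. We allow any $m\times m$ matrix $H$ with zero diagonal and any $m\times d$ matrix $F$, both fixed before the labels are drawn. For one-hop propagation, arbitrary features can be realized by attaching an unlabeled neighbor to each training node.

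We call the label weight *homophilic* if $w\ge0$. Ordinary label propagation has this sign.

### 2.2 Measuring Leakage

Following the randomization test of Zhang et al. (2017), we draw $y$ uniformly, so that there is nothing to learn. The best training accuracy is

$$\operatorname{acc}(y)=\max_{\beta,w}\ \frac1m\,\#\{i:y_iu_i>0\},$$

and $\operatorname{acc}_+(y)$ is the same maximum over $w\ge0$. Without label inputs, a constant advantage over $1/2$ requires $d=\Omega(m)$ by the usual VC bound. An advantage with fewer features is therefore due to leakage.

**Definition 1 (implied diagonal).** The matrix $H$ has a $(k,\eta)$-*implied diagonal* on $B\subseteq[m]$ if

$$H_{B,B}=L+\operatorname{diag}(s)+E,$$

where $\operatorname{rank}L\le k$ and, for every $i\in B$, we have $s_i>0$, $E_{ii}=0$ and $\|E_i\|\le\eta s_i$. Here $E_i$ is row $i$ of $E$.

Since $H_{ii}=0$, we have $L_{ii}=-s_i$. Subtracting $Ly$ from $Hy$ thus leaves mainly each node's own label.

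## 3 How Features Restore the Diagonal

We start with an example, then show that its mechanism is the only one.

### 3.1 An Exact Leak

Take the nodes $[t]^2$, $t\ge2$, and join two nodes if they differ in both coordinates. Let $J$ be the all-ones matrix, and let $J_l$ indicate agreement in coordinate $l$. The adjacency matrix is

$$A=I+J-J_1-J_2. \tag{3}$$

Let $\mathbf P=\mathbf S=A/(t-1)^2$, and let $\mathbf X$ hold one-hot encodings of the two coordinates. The column space of $\mathbf X$ contains that of $J_1+J_2-J$, and $\mathbf S$ maps it onto itself. We can therefore solve $\mathbf S\mathbf X\mathbf W_x=(J_1+J_2-J)\mathbf Y_{tr}$.

With $\mathbf W_y=(t-1)^2I$, the output of (1) is then exactly $\mathbf Y_{tr}$. For every training set and every labeling, the model reproduces the training labels and outputs zero on all test nodes. It uses $2\sqrt n$ features and a homophilic label weight.

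### 3.2 Every Leak Comes from an Implied Diagonal

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $0<\eta\le1$. There is a constant $K$, polynomial in $1/\varepsilon$ and $1/\eta$, such that the following hold for all $H$, $F$ and $b\ge1$.*

*(a) If $\Pr(\operatorname{acc}_+\ge\frac12+\varepsilon)\ge e^{-b}$, then $H$ has a $(K(d+b),\eta)$-implied diagonal on a set of at least $m/K$ nodes.*

*(b) If $H$ has a $(k,\eta)$-implied diagonal on $B$, then with training set $B$ and a suitable choice of $k$ features, $\mathbb E\operatorname{acc}_+\ge1-e^{-1/(2\eta^2)}$.*

The proof is in Appendix A.2. Negative label weights are covered by applying the theorem to $-H$.

**Remark 1.** Row scales and classification margins are unrestricted, and $\mathbf P$ may be a resolvent, a power of $\mathbf S$ or a signed filter. The rank bound is linear in $d+b$, with no logarithmic loss, which is what gives sharp thresholds below.

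**Remark 2.** Suppose that only some labels are fair coins and the others are fixed. The fixed labels contribute one more column to $F$. Hence our results also limit the memorization of noise added to a real signal.

### 3.3 How Many Features Are Needed?

Consider one-hop sum or mean aggregation. Then $H=\operatorname{diag}(a)A$, where $a$ is positive and $A$ is the adjacency matrix among the training nodes. The *leakage threshold* of a family of graphs is the least $d\ge1$ for which some graph in the family and some $F$ give accuracy at least $\frac12+\varepsilon$ with probability at least $\frac12$.

**Theorem 2.** *Fix $0<\varepsilon\le1/2$ and an integer $q\ge1$. For integers $m\ge4$ and $2\le\Delta<m$, the leakage thresholds are as follows, with constants depending only on $\varepsilon$ and $q$.*

| Family | Any $w$ | $w\ge0$ |
|---|---|---|
| Simple graphs | $1$ | $\Theta(\sqrt m)$ |
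| Edge multiplicities at most $q$ | $1$ | $\Theta(m^{1/(q+1)})$ |
| Simple, average degree at most $\Delta$ | $\Theta(m/\Delta)$ | $\Omega(m/\Delta+\sqrt m)$ and $O((m/\Delta+\sqrt m)\log^2\Delta)$ |

*Each upper bound is attained by an instance that fits every labeling perfectly. If $D$ is the order of a stated lower bound and $d\le cD$, for a suitable constant $c>0$, then every instance reaches accuracy $\frac12+\varepsilon$ with probability $O(e^{-cD})$.*

The proof is in Appendix A.3.

**Remark 3.** A sign constraint on one weight raises the worst-case threshold from $1$ to order $\sqrt m$. This protection relies on the adjacency matrix taking only two values, and it weakens when multiplicities are allowed. For $\Delta\le\sqrt m$, it gains at most a polylogarithmic factor.

**Remark 4.** For symmetric normalization on a simple graph, the upper bounds and the lower bound $\Omega(m/\Delta)$ are unchanged. The bound $\Omega(\sqrt m)$ persists if the degrees are within a constant factor of each other. For arbitrary degrees we obtain $\Omega(\sqrt{m/\log n})$.

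## 4 Broader Consequences

### 4.1 Label Propagation without Features

With no features, one-hop propagation is majority vote. Call $y$ *strictly stable* if $y_i(Ay)_i>0$ for every $i$.

**Theorem 3.** *For every $0<\varepsilon\le1/2$ there is $c>0$ such that, for all large $m$ and every simple graph on $m$ nodes,*

$$\Pr\Big(\#\{i:y_i(Ay)_i>0\}\ge(\tfrac12+\varepsilon)m\Big)\le e^{-c\sqrt m\log m}.$$

*For every large $m$, some graph has $\Pr(y\text{ is strictly stable})\ge e^{-O(\sqrt m\log m)}$. In particular, the maximum number of strictly stable labelings is*

$$2^{\,m-\Theta(\sqrt m\log m)}.$$

The proof is in Appendix A.4. By contrast, minority vote on a clique of even order has $\binom m{m/2}=2^{m-\Theta(\log m)}$ strictly stable labelings.

### 4.2 Multi-hop Propagation

Unlabeled nodes can simulate edge weights. Join training nodes $i\ne j$ by $(i-j)^2-1$ paths of length two, each through its own unlabeled node, and take $\mathbf P=\mathbf S^2$. Up to positive row and column scalings, $H=I+\big((i-j)^2-1\big)_{ij}$. The second term has rank at most three. Thus, with two hops, three features can fit every labeling even when $w\ge0$.

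### 4.3 Stochastic Splitting

In the stochastic label trick, each label becomes an input with probability $\alpha$. Given the split and the input labels, the target scores lie in a space of dimension at most $d+1$, and the target labels are still fair coins. The VC bound therefore limits the expected advantage to $O\big(\sqrt{(d+1)/((1-\alpha)m)}\big)$ on every graph.

For fixed $\alpha<1$, leakage consequently needs $\Omega(m)$ features. The deterministic objective is the limit as $\alpha\to1$ for fixed weights (Wang et al., 2021b), but it loses this guarantee once the weights are trained.

## 5 Conclusion

Deleting the diagonal prevents leakage unless a low-rank completion of the remaining entries brings it back. This gives tight feature thresholds and the tight order of the exponent in Theorem 3. Our results concern worst-case graphs, binary labels and linear predictors without weight penalties, and we do not claim that standard benchmarks leak in this way. The factor $\log^2\Delta$ in Theorem 2, the logarithm in Remark 4, and the optimal dependence on $\varepsilon$ remain open.

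## A Proofs

### A.1 Preliminary Results

Besides elementary inequalities and Turán's theorem, we use three published results.

- **Projections** (Rudelson & Vershynin, 2015). If a random vector has independent coordinates with densities at most $\kappa$, its orthogonal projection onto a $p$-dimensional subspace has density at most $(C\kappa)^p$, for an absolute constant $C$.
- **Sauer's lemma** (1972), for halfspaces. As $v$ ranges over a subspace of $\mathbb R^m$ of dimension at most $p$, where $1\le p\le m$, there are at most $(em/p)^p$ sets $\{i:v_i>0\}$.
- **Matrix Chernoff** (Tropp, 2012). Suppose independent positive semidefinite $k\times k$ matrices have norm at most $\tau$ and expectations summing to $\delta I$. Their sum is at least $\delta I/2$ with probability at least $1-ke^{-\delta/(8\tau)}$.

Throughout, $\mu$ is the uniform law on a subset of $\{\pm1\}^m$ of probability at least $e^{-b}$. Then $\mu(\cdot)\le e^b\Pr(\cdot)$, and Jensen's inequality gives

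$$\mathbb E_\mu\phi\le b+\log\mathbb Ee^{\phi}. \tag{4}$$

A random set $U\subseteq[m]$ has *density* $\delta$ if it contains each index independently with probability $\delta$. We write $\Pr_\delta$ for its law. Let $H_{i,U}$ be row $i$ restricted to $U$, and put

$$\rho_i(R,U)=\operatorname{dist}\big(H_{i,U},\ \operatorname{span}\{H_{j,U}:j\in R\}\big).$$

This is nondecreasing in $U$ and nonincreasing in $R$.

The first lemma is a variant of the Halász-type inequalities of Ferber et al. (2018), and uses their replication argument.

**Lemma 1.** *Partition the columns of a $t\times m$ matrix $M$ into an even number $\ell$ of possibly empty blocks $M_a$. Let $p_a$ count the singular values of $M_a$ that are at least $1/\sqrt2$, and let $\bar p$ be the average of the $p_a$. For an absolute constant $C_0\ge1$ and every $z$,*

$$\Pr(\|My-z\|^2\le t)\le e^{t/2}(C_0/\sqrt\ell)^{\bar p}.$$

*Proof.* Let $g$ be a standard Gaussian vector. Let $\xi$ have independent coordinates, each a sum of $\ell$ independent signs. The Gaussian Fourier transform and Hölder's inequality give

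$$\mathbb Ee^{-\|My-z\|^2/2}\le\mathbb E\prod_j|\cos(M^\top g)_j|\le\prod_a\Big(\mathbb E\prod_j\cos^\ell(M_a^\top g)_j\Big)^{1/\ell}=\prod_a\big(\mathbb Ee^{-\|M_a\xi\|^2/2}\big)^{1/\ell}.$$

Let $\Pi$ project onto the top $p_a$ right singular vectors of $M_a$, so that $\|M_a\xi\|^2\ge\|\Pi\xi\|^2/2$. Let $\zeta$ have independent coordinates uniform on $[-1,1]$. Each $\xi_j+\zeta_j$ has density at most $\ell^{-1/2}$, and $\mathbb E_\zeta\|\Pi(\xi+\zeta)\|^2=\|\Pi\xi\|^2+p_a/3$. By Jensen's inequality and the projection bound,

$$\mathbb Ee^{-\|\Pi\xi\|^2/4}\le e^{p_a/12}\,\mathbb Ee^{-\|\Pi(\xi+\zeta)\|^2/4}\le\big(e^{1/12}\sqrt{4\pi}\,C/\sqrt\ell\big)^{p_a}.$$

Markov's inequality finishes the proof. ∎

The next lemma, in the spirit of Chang's lemma (2002), shows that rows with concentrated scores are nearly spanned by a few of them.

**Lemma 2.** *Let $u=F\beta(y)+Hy$, for any function $\beta$. Let $\mathcal I\subseteq[m]$ and $0<\gamma<1$. Suppose each $i\in\mathcal I$ has a radius $\tau_i>0$ and a set $\Theta_i$ of at most $N$ reals with*

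$$\mu\big(\operatorname{dist}(u_i,\Theta_i)\le\tau_i\big)\ge\gamma.$$

*For every even $\ell\ge(4C_0N/\gamma)^{32}$, there is $R\subseteq\mathcal I$ of size $O(\gamma^{-2}(d+1+b/\log\ell))$ such that all but at most $\gamma|\mathcal I|$ nodes $i\in\mathcal I$ satisfy*

$$\Pr\nolimits_{1/\ell}\big(\rho_i(R,U)<\tau_i\big)>\tfrac12. \tag{5}$$

*Proof.* Rescale rows so that $\tau_i=1$. Call $i$ *free over* $R$ if (5) fails, and put $t=8d+1+\lceil32b/\log\ell\rceil$. We claim that if $\mathcal J\subseteq\mathcal I$ and every $i\in\mathcal J$ is free over $\mathcal J\setminus\{i\}$, then $|\mathcal J|<2t/\gamma$.

Suppose not. Let $Z$ count the $i\in\mathcal J$ with $\operatorname{dist}(u_i,\Theta_i)\le1$. A uniform $t$-subset of $\mathcal J$ consists of such nodes with probability at least

$$\mathbb E_\mu\big((Z-t)_+/|\mathcal J|\big)^t\ge(\gamma/2)^t,$$

by convexity. So there are a $t$-set $T\subseteq\mathcal J$ and a vector $\theta$ with $\mu(\|u_T-\theta\|_\infty\le1)\ge(\gamma/2N)^t$. Let $F_T,H_T$ consist of the rows in $T$. Let $\Pi$ project onto the orthogonal complement of the column space of $F_T$, and put $M=\Pi H_T$. Then

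$$\Pr(\|My-\Pi\theta\|^2\le t)\ge e^{-b}(\gamma/2N)^t. \tag{6}$$

Assign the columns independently and uniformly to blocks $U_1,\dots,U_\ell$. Let $k_a$ count the $i\in T$ with $\rho_i(T\setminus\{i\},U_a)\ge1$. Freeness gives $\mathbb Ek_a\ge t/2$, so we may fix a partition in which the $k_a$ average at least $t/2$.

These $k_a$ rows, restricted to $U_a$, are linearly independent. The diagonal entries of their inverse Gram matrix are the inverse squared distances from each row to the span of the others, and so are at most $1$. Their singular values therefore satisfy $\sum\sigma^{-2}\le k_a$, and at least $k_a/2$ of them are at least $1/\sqrt2$.

Restoring the other rows cannot lower this count. Applying $\Pi$ is a perturbation of rank at most $d$, so it lowers the count by at most $d$. Hence $\bar p\ge t/4-d\ge t/8$. Comparing Lemma 1 with (6) yields

$$\ell^{t/16}\le e^b(4C_0N/\gamma)^t\le e^b\ell^{t/32}.$$

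This contradicts the choice of $t$ and proves the claim.

Now put $k=\lceil2t/\gamma^2\rceil$. If $|\mathcal I|\le k$, take $R=\mathcal I$. Otherwise choose a uniform $(k+1)$-subset of $\mathcal I$, remove a uniform element $i$, and call the remainder $R$. Freeness passes to subsets, so by the claim fewer than $2t/\gamma$ elements of any set are free over the rest of it. Thus $i$ is free over $R$ with probability at most $\gamma$. Given $R$, the node $i$ is uniform on $\mathcal I\setminus R$, and members of $R$ are not free over $R$. Some $R$ therefore has the required property. ∎

The last lemma is standard; see Alon (2009), who also combines it with entrywise polynomials.

**Lemma 3.** *Let $Q$ be an $N\times N$ matrix with nonzero diagonal entries. If the off-diagonal part of each row $i$ has norm at most $\lambda|Q_{ii}|$, then $\operatorname{rank}Q\ge N/(1+\lambda^2)$.*

*Proof.* Scale the rows so that $Q_{ii}=1$, and use $(\operatorname{tr}Q)^2\le\operatorname{rank}(Q)\|Q\|_F^2$. ∎

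### A.2 Proof of Theorem 1

For (b), let the columns of $F$ span those of $L$. Choose $w=1$ and $F\beta=-Ly$. Then $y_iu_i=s_i+y_i(Ey)_i$, which by Hoeffding's inequality is nonpositive with probability at most $e^{-1/(2\eta^2)}$.

For (a), we may assume $d+b\le m/K$, since otherwise $L=H-I$ works on all nodes. Put $\gamma=\varepsilon/7$ and $\nu=\min\{\eta/2,\sqrt\gamma/4\}$. Let $\mu$ be uniform on the event in the hypothesis. For each $y$ in that event, fix weights with accuracy at least $\frac12+\varepsilon$. Correctness is a strict inequality, so we may take $w>0$ and rescale to get $u=F\beta(y)+Hy$.

**Step 1: a margin for each node.** Let $\mathcal I=\{i:\mu(y_iu_i>0)\ge\gamma\}$. For $i\in\mathcal I$, let $r_i>0$ be the least number with $\mu(0<y_iu_i\le r_i)\ge\gamma$. Then $\mu(0<y_iu_i<r_i)<\gamma$, so

$$\mu(|u_i|\le r_i)\ge\gamma,\qquad\sum_{i\in\mathcal I}\mu(y_iu_i\ge r_i)\ge(\tfrac12+6\gamma)m. \tag{7}$$

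Apply Lemma 2 with $\Theta_i=\{0\}$, $\tau_i=r_i$ and the least admissible $\ell$. We obtain $R$ with $|R|=O(\gamma^{-2}(d+b))$.

**Step 2: reducing the error.** Suppose $i$ satisfies (5), and let $h=\lceil1/\gamma\rceil$. A union of $h$ independent sets of density $1/(h\ell)$ has density at most $1/\ell$. Monotonicity gives

$$\big[\Pr\nolimits_{1/(h\ell)}(\rho_i(R,U)<r_i)\big]^h\ge\tfrac12,$$

so the probability in brackets is at least $1-\gamma$. Now retain each element of $U$ with probability $\gamma\nu^2$. Keeping the same linear combination of rows multiplies the expected squared error by $\gamma\nu^2$. With $\delta=\gamma\nu^2/(h\ell)$, Markov's inequality gives

$$\Pr\nolimits_\delta\big(\rho_i(R,U)>\nu r_i\big)\le2\gamma. \tag{8}$$

**Step 3: completing the diagonal.** Draw $U$ with density $\delta$. Let $U_0$ consist of the $i\in U\cap\mathcal I$ with $\rho_i(R,U\setminus\{i\})>\nu r_i$. This distance is at most $\rho_i(R,U)$ and is independent of whether $i\in U$. By (8), and allowing for the exceptional nodes of Lemma 2,

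$$\mathbb E|U_0|\le3\gamma\delta m.$$

For every other $i\in U\cap\mathcal I$, choose $L_i\in\operatorname{span}\{H_{j,U}:j\in R\}$ within distance $\nu r_i$ of $H_i$ on $U\setminus\{i\}$. Let $E_i\in\mathbb R^m$ equal $H_i-L_i$ on $U\setminus\{i\}$ and zero elsewhere. Divide these nodes into

$$B=\{i:L_{ii}\le-r_i/2\},\qquad G=\{i:L_{ii}>-r_i/2\}.$$

Restricting rows and columns to $B$ gives an $(|R|,\eta)$-implied diagonal, with $s_i=-L_{ii}\ge r_i/2$. It remains to show that $B$ can be large.

**Step 4: nodes in $G$ have almost no advantage.** Let $\Pi$ project onto the eigenvectors of $\mathbb E_\mu yy^\top$ with eigenvalue above $4$, and let $p_0$ be its rank. For a standard Gaussian vector $g$,

$$\mathbb Ee^{\|\Pi y\|^2/4}=\mathbb Ee^{\langle\Pi g,y\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}=2^{p_0/2}.$$

By (4), $p_0\le b+\frac12p_0\log2$, so $p_0\le2b$.

Fix $U$. For $i\in G$ define

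$$\begin{aligned}v_i&=(F\beta(y))_i+H_{i,U^c}\,y_{U^c}+L_iy_U+E_i\Pi y\\&=u_i+L_{ii}y_i-E_i(I-\Pi)y.\end{aligned}$$

Under $\mu$, the last term has second moment at most $4\nu^2r_i^2\le\gamma r_i^2/4$. It therefore exceeds $r_i/2$ in absolute value with probability at most $\gamma$. Since $L_{ii}>-r_i/2$,

$$\mu(y_iu_i\ge r_i)\le\mu(y_iv_i>0)+\gamma. \tag{9}$$

Given $y_{U^c}$, the vector $v_G$ lies in a fixed subspace of dimension at most $p=d+1+|R|+2b$. We have $p\le m$ if $K$ is large. By Sauer's lemma, this subspace has at most $(em/p)^p$ sign patterns, where zero counts as negative.

Let $\Phi(y)$ be the largest number of agreements between $y_G$ and one of these patterns, minus $|G|/2$. Hoeffding's lemma, applied conditionally on $y_{U^c}$, gives $\mathbb Ee^{\lambda\Phi}\le(em/p)^pe^{\lambda^2m/8}$ for $\lambda>0$. Using (4) and optimizing $\lambda$,

$$\sum_{i\in G}\mu(y_iv_i>0)-\frac{|G|}2\le\mathbb E_\mu\Phi\le\sqrt{\frac m2\Big(b+p\log\frac{em}p\Big)}\le\gamma\delta m. \tag{10}$$

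The last inequality holds when $K$ is a sufficiently large polynomial in $1/\varepsilon$ and $1/\eta$. Indeed, $p=O(\gamma^{-2}m/K)$, and $1/\delta$ is bounded by such a polynomial.

**Step 5: averaging.** By (9) and (10), every $U$ satisfies

$$\sum_{i\in U\cap\mathcal I}\mu(y_iu_i\ge r_i)\le|U_0|+|B|+(\tfrac12+\gamma)|U|+\gamma\delta m.$$

Taking expectations and using (7),

$$(\tfrac12+6\gamma)\delta m\le\mathbb E|B|+(\tfrac12+5\gamma)\delta m.$$

Thus some $U$ has $|B|\ge\gamma\delta m\ge m/K$. ∎

### A.3 Proof of Theorem 2

**Lower bounds.** Positive row scalings can be absorbed into $F$, so take $H=A$, or $H=-A$ for negative $w$. Suppose accuracy $\frac12+\varepsilon$ is reached, with a given sign of $w$, with probability at least $e^{-b}$, where $b\ge1$. Theorem 1 gives a $(k,1)$-implied diagonal with $k=K(d+b)$ and $|B|\ge m/K$.

First let $H=A$ have entries in $\{0,\dots,q\}$. As in the proof of the absolute bound, apply $x(x-1)\cdots(x-q)$ entrywise to $L$. The resulting matrix $Q$ has rank at most $(k+1)^{q+1}$. Since $L_{ii}=-s_i<0$,

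$$|Q_{ii}|=s_i\prod_{l=1}^q(s_i+l).$$

For $j\ne i$, we have $L_{ij}=A_{ij}-E_{ij}$ with $|E_{ij}|\le s_i$. The number $A_{ij}$ is a root of the polynomial, and its $l$-th nearest other root is within distance $l$. Hence

$$|Q_{ij}|\le|E_{ij}|\prod_{l=1}^q(s_i+l).$$

Lemma 3 gives $(k+1)^{q+1}\ge|B|/2$, so $d+b=\Omega(m^{1/(q+1)})$. Simple graphs are the case $q=1$.

Next allow either sign and suppose the average degree is at most $\Delta$. The graph on $B$ has average degree at most $K\Delta$. By Turán's theorem it has an independent set of size at least $|B|/(K\Delta+1)$. On that set $L=-\operatorname{diag}(s)-E$, so Lemma 3 gives $d+b=\Omega(m/\Delta)$.

Take a union bound over the two signs where needed. Choosing $b=2$ gives the threshold bounds, and choosing $b$ a small multiple of $D$ gives the probability bounds.

For Remark 4, the independent-set argument is unaffected by column scalings. In the polynomial argument, use $\eta=1/2$ and restrict $B$ to the largest dyadic class of column scales. Dividing out these scales gives a $(k,1)$-implied diagonal of $A$. There are $O(\log n)$ classes in general, and $O(1)$ when the degrees are comparable.

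**Upper bounds.** It suffices to find $A$ and $\sigma\in\{\pm1\}$ with $\operatorname{rank}(\sigma A-I)\le d$. With $w=\sigma$, the features can then cancel the low-rank part, leaving a positive multiple of $y_i$ at each node. This remains true under positive row and column scalings. The rank bound passes to induced subgraphs and adds over disjoint unions.

1. *Cliques.* Here $-A-I=-J$ has rank one. Disjoint cliques of size at most $\Delta+1$ give $d=\lceil m/(\Delta+1)\rceil$.

2. *Multiplicity at most $q$.* On $[t]^{q+1}$, join distinct nodes by one fewer edge than their Hamming distance. Then $A-I=qJ-\sum_{l=1}^{q+1}J_l$ has rank at most $(q+1)t$. Take $t=\lceil m^{1/(q+1)}\rceil$.

3. *Sparse graphs with $w\ge0$.* Let $t=2^h$, and take the nodes $(x,z)\in\{0,1\}^h\times\{0,1\}^h$. For $1\le l\le h$, let $Z_l$ indicate the pairs $(x,z),(x',z')$ in which $x,x'$ first differ at position $l$, and $z,z'$ agree after position $l$. Let $Z_0$ indicate $z=z'$.

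   The matrices $Z_1,\dots,Z_h$ are symmetric, have row sums $t$, and have disjoint supports. Together they cover every pair with $z=z'$ and $x\ne x'$. Therefore
   $$A=Z_1+\dots+Z_h-(Z_0-I)$$
   is the adjacency matrix of a simple graph of degree at most $ht$. A row of $Z_l$ depends only on $(x_{\le l},z_{>l})$, so $\operatorname{rank}Z_l\le t$ and $\operatorname{rank}(A-I)\le(h+1)t$.

   Choose the largest $h$ with $h2^h\le\Delta$ and $4^h\le m$, and take $m$ nodes from $\lceil m/t^2\rceil$ copies. Then $d\le2(h+1)m/t$. Maximality of $h$ gives $m/t\le\max\{2\sqrt m,\,2(h+1)m/\Delta\}$, and $h\le\log_2\Delta$. ∎

### A.4 Proof of Theorem 3

**Construction.** Let $t$ be the largest even integer with $t^2\le m-2$. Take the graph (3), together with a disjoint clique on the remaining nodes, of which there are between $2$ and $4t+5$. A labeling is strictly stable if it is constant on the clique and all its row and column sums on $[t]^2$ vanish.

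All column sums vanish with probability at least $(t+1)^{-t}$. Given this, the sum of the first $t/2$ column vectors and the negative of the sum of the others are independent and identically distributed. They take at most $(t+1)^t$ values, so they coincide with probability at least $(t+1)^{-t}$. The total probability is at least $2^{-4t-5}(t+1)^{-2t}$.

**Upper bound.** Constants now depend on $\varepsilon$, and $m$ is large. Assume the event is nonempty, and let $b$ be the least number $b\ge1$ for which its probability is at least $e^{-b}$. We may assume $b\le\sqrt m\log m$.

Apply the proof of Theorem 1 with $d=0$, $\eta=1$ and $u=Ay$. It gives sets $B$ and $R$ with $|B|=\Omega(m)$ and $|R|\le m^{0.51}$, and a decomposition

$$A_{B,B}=L+\operatorname{diag}(s)+E,\qquad\|E_i\|\le s_i,\qquad s_i\ge r_i/2\ge1/2.$$

Here $r_i\ge1$ because $u_i$ is an integer. The rows of $L$ are spanned by those of $A_{R,B}$, and (7) holds. We will replace $L$ by a matrix of rank $O(1+b/\log m)$.

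**Step 1: a smaller spanning set.** There is $\mathcal I'\subseteq B$ with $|\mathcal I'|\ge|B|/2$ on which one of the following cases holds throughout. Apply Lemma 2 to $\mathcal I'$ with the corresponding parameters.

| Case | $\Theta_i$ | $\tau_i$ | $\ell$ |
|---|---|---|---|
| $r_i\le m^{1/200}$ | $\mathbb Z\cap[-r_i,r_i]$ | $1/m$ | $2\lceil m^{1/5}\rceil$ |
| $r_i>m^{1/200}$ | $\{0\}$ | $r_i$ | $2\lceil m^{1/200}\rceil$ |

The hypotheses follow from (7) and $32/200<1/5$. We obtain $R'$ with $|R'|=O(1+b/\log m)$ such that $\Omega(m)$ nodes of $\mathcal I'$ satisfy (5) for $R'$. In both cases,

$$s_i+\tau_i\sqrt\ell=O\big(\min\{s_i^2,\ s_im^{1/400}\}\big). \tag{11}$$

**Step 2: removing heavy columns.** Put $k=|R\cup R'|\le2m^{0.51}$. For $B'\subseteq B$, let $V$ be the row space of $A_{R\cup R',B'}$, and let $\lambda_j$ be the squared norm of the projection of $e_j$ onto $V$. Starting from $B'=B$, repeatedly delete an index with $\lambda_j>m^{-0.4}$, updating $V$ each time.

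The squared covolume of the lattice $V\cap\mathbb Z^{B'}$ is a positive integer. Initially it is at most $m^k$, by Hadamard's inequality. There are two kinds of deletion.

- If $\lambda_j=1$, then $e_j\in V$. The covolume is unchanged and the dimension drops by one.
- If $\lambda_j<1$, the Gram determinant of a lattice basis is multiplied by $1-\lambda_j$. The new lattice contains the image of the old one and has the same rank, so the squared covolume is multiplied by at most $1-\lambda_j$.

The process therefore stops after at most $k+km^{0.4}\log m=o(m)$ deletions. At that point,

$$\|v\|_\infty\le m^{-0.2}\|v\|\qquad\text{for all }v\in V. \tag{12}$$

Apply matrix Chernoff to the outer products of the projections of the $e_j$ onto $V$. Since $\ell=O(m^{0.2})$, a set $U$ of density $1/\ell$ satisfies, with probability $1-o(1)$,

$$\|v\|^2\le2\ell\,\|v_{U\cap B'}\|^2\qquad\text{for all }v\in V. \tag{13}$$

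**Step 3: extending the approximation.** Let $B''$ consist of the nodes of $\mathcal I'\cap B'$ that satisfy (5) for $R'$, so that $|B''|=\Omega(m)$. For each $i\in B''$ there is a set $U$ satisfying (13) and

$$\rho_i(R',U)<\tau_i,\qquad i\notin U,\qquad\|E_{i,U\cap B'}\|^2\le4s_i^2/\ell.$$

Indeed, the four failure probabilities sum to at most $\frac34+o(1)$.

Let $L'_i$ be a combination of the rows in $R'$ attaining $\rho_i(R',U)$, evaluated on $B'$. Put $v_i=L_{i,B'}-L'_i\in V$. On $U\cap B'$ we have $L_i=A_i-E_i$, so the restriction of $v_i$ to that set has norm at most $\tau_i+2s_i/\sqrt\ell$. Equations (11)–(13) now give, uniformly in $i$,

$$\|v_i\|=O(s_i^2),\qquad\|v_i\|_\infty=o(s_i),\qquad\|v_i\|\,\|v_i\|_\infty=o(s_i^2).$$

**Step 4: comparing ranks.** On $B''\times B''$, define $Q_{ij}=L'_{ij}(L'_{ij}-1)$. Then $\operatorname{rank}Q\le|R'|^2+|R'|$. Since $L'_{ii}\le-s_i/2$, we have $Q_{ii}\ge s_i^2/4$.

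For $j\ne i$, write $L'_{ij}=A_{ij}-f_{ij}$ with $f_{ij}=E_{ij}+v_{ij}$. As $A_{ij}\in\{0,1\}$, we have $|Q_{ij}|\le|f_{ij}|+f_{ij}^2$. The off-diagonal part of row $i$ therefore has norm at most

$$\|E_i\|+\|v_i\|+2\|E_i\|^2+2\|v_i\|\,\|v_i\|_\infty=O(s_i^2).$$

By Lemma 3, $\operatorname{rank}Q=\Omega(m)$. Hence $|R'|=\Omega(\sqrt m)$, and so $b=\Omega(\sqrt m\log m)$. Taking $\varepsilon=1/2$ gives the bound on strictly stable labelings. ∎
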